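\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\argmin}{\operatorname{argmin}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\allowdisplaybreaks

\begin{document}

\title{\bfseries Asymptotically exact convex rates for fixed-coefficient proximal subgradient methods that are safe on nonconvex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
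\maketitle

\begin{abstract}
We study the minimization of $f+H-g$ over a closed set, where $f$ is proper and lower semicontinuous, $H$ is $\rho$-weakly convex with $L$-Lipschitz gradient, and $g$ is $\beta$-weakly convex. Call a method \emph{safe} if, on all such problems, its output is feasible and no worse than its starting point. We determine how fast a safe method can be on convex problems. The methods considered are all those that combine proximal points, gradients of $H$, and subgradients of $g$ at the initial and proximal points, using real coefficients fixed in advance. With $N_f$ proximal steps, $N_h$ gradients, and initial distance $R$ to the solution set, the best worst-case error is
\[
(1+o(1))\left(\frac{L+2\beta}{8N_f}+\frac{L\rho}{8(L+\rho)N_h}\right)R^2
\]
as $N_f,N_h\to+\infty$, with $N_h/N_f$ bounded away from zero when $\rho=0$. The lower bound comes from a semi-algebraic example in the plane. It is matched by a new extrapolation scheme with harmonic weights, which also converges on nonconvex problems under the usual boundedness, smoothness, and Kurdyka--{\L}ojasiewicz assumptions. In particular, for $\rho=L$, $\beta=0$, and one gradient per proximal step, safe fixed-coefficient methods can improve on the proximal gradient method asymptotically by the factor $4/3$ and by no more.
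\end{abstract}

\smallskip
\noindent{\bf Mathematics Subject Classification (MSC 2020):} 90C26, 90C60, 65K05.

\section{Introduction}

This paper concerns the limits of extrapolation for the problem
\begin{equation}\label{eq:P}
\min_{x\in C} F(x):=f(x)+h(Ax)-g(x). \tag{P}
\end{equation}
Here $C$ is a closed set in a Euclidean space, $f$ is proper and lower semicontinuous, $A$ is linear, and $H:=h\circ A$ has an $L$-Lipschitz gradient. The function $g$ is finite and $\beta$-weakly convex on an open convex set containing $C$. Neither $f$ nor $C$ has to be convex, so the model includes sparse regression with nonconvex penalties and optimization over nonconvex sets.

Pham, Dao, Shah, Sultanova, Li, and Islam \cite{PDSSLI} solve \eqref{eq:P} by the iteration
\begin{equation}\label{eq:source}
x_{n+1}\in\prox_{\tau_n(f+\iota_C)}\big(x_n+\mu_n(x_n-x_{n-1})-\tau_n\nabla H(x_n+\lambda_n(x_n-x_{n-1}))+\tau_ng_n\big),
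\end{equation}
where $x_{-1}=x_0$ and $g_n$ is a subgradient of $g$ at $x_n$. Their analysis first shows that $F(x_n)\le F(x_0)$ for all $n$, a property that we call \emph{safety}, and deduces from it that the iterates are bounded. To obtain this, they shorten the step as the extrapolation grows. Similar restrictions appear in iPiano \cite{iPiano}, in the inertial forward--backward methods of \cite{BCL,Laszlo}, and in the multi-step method of Liang, Fadili, and Peyr\'e \cite{LFP}. None of these conditions admits the parameters with which FISTA \cite{FISTA} attains the rate $O(1/N^2)$ on convex problems. Li and Lin \cite{LiLin} obtain both descent and acceleration, but they do so by comparing objective values during the run. It is natural to ask whether better coefficients, more memory, or the reuse of old gradients could have the same effect.

The lower bounds known to us answer different questions. Those in \cite{GTD,MaChen,MaZhang,PT} concern specific families of recursions on smooth convex problems. Arjevani and Shamir \cite{AS} treat general methods with predetermined coefficients, without any requirement on nonconvex problems. The bounds in \cite{CDHS,Barrier} give the cost of finding stationary points, up to constant factors. Exact constants for convex composite problems have been found by performance estimation, and the closest result of that kind is the rate of the proximal point method due to Taylor, Hendrickx, and Glineur \cite{THG}. We use their bound and the piecewise linear type of example that shows its sharpness.

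We show that safety alone excludes acceleration for every fixed-coefficient method, and we find the optimal constant. Let $\rho\in[0,L]$ bound the weak convexity modulus of $H$, and put
\[
\kappa:=\frac{L\rho}{2(L+\rho)}.
\]
The setting of \cite{PDSSLI} is $\rho=L$. As in gradient sliding \cite{Lan}, we count proximal steps and gradients separately. Every safe fixed-coefficient method with $N_f$ proximal steps and $N_h$ gradients has error at least
\begin{equation}\label{eq:intro}
\frac{R^2}{4}\left(\frac{L+2\beta}{2N_f}+\frac{\kappa}{N_h+1}\right)
\end{equation}
on a one-dimensional linear program whose solution is at distance $R$ from $x_0$ (Theorem~\ref{t:lower}). The step sizes, the signs of the coefficients, the memory, and the order of the calls are unrestricted. We then show that \eqref{eq:intro} is attained asymptotically, for every ratio of the two budgets when $\rho>0$ and whenever $N_h/N_f$ stays away from zero when $\rho=0$ (Theorem~\ref{t:exact}). The method that attains it averages past steps with weights proportional to $1,\frac12,\frac13,\dots$. This average depends only on the past and yet is almost self-adjoint, which makes the errors caused by extrapolation cancel.

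Section~\ref{s:prelim} defines the class of methods and collects auxiliary results. The lower bound is proved in Section~\ref{s:lower}, and the new algorithm is analyzed in Section~\ref{s:algo}. Section~\ref{s:exact} combines the two and discusses special cases, and Section~\ref{s:concl} concludes.

\section{Preliminaries}\label{s:prelim}

We write $\iota_C$ for the indicator function of $C$, $\partial_L$ for the limiting subdifferential, and $\prox_\phi(z)$ for the set of minimizers of $\phi+\frac12\|\cdot-z\|^2$. We set $F=+\infty$ outside $C$. A function $\phi$ is \emph{$a$-weakly convex} if $\phi+\frac a2\|\cdot\|^2$ is convex. Following \cite{PDSSLI}, we call $\overline x$ a \emph{lifted stationary point} if $0\in\partial_L(f+\iota_C)(\overline x)+\nabla H(\overline x)-\partial_Lg(\overline x)$, and a \emph{stationary point} if $0\in\partial_LF(\overline x)$.

Fix $L>0$, $\rho\in[0,L]$, and $\beta\ge0$. An \emph{instance} is a problem \eqref{eq:P}, in any finite dimension, together with a point $x_0\in C\cap\dom f$. We require that $H$ be $\rho$-weakly convex, that $F$ be bounded below, and that $\{x:F(x)\le F(x_0)\}$ be bounded. The last two conditions are those of \cite[Theorem~3.3]{PDSSLI}. The instance is \emph{convex} if $C$, $f$, and $H$ are convex and $g\equiv0$. In every instance,
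\begin{align}
-\tfrac\rho2\|x-u\|^2&\le H(x)-H(u)-\langle\nabla H(u),x-u\rangle\le\tfrac L2\|x-u\|^2 &&\text{for all }x,u,\label{eq:H}\\
g(y)&\ge g(x)+\langle v,y-x\rangle-\tfrac\beta2\|y-x\|^2 &&\text{for }x,y\in C,\ v\in\partial_Lg(x).\label{eq:g}
\end{align}
Consequently, $f+\iota_C+\frac{L+\beta}2\|\cdot\|^2$ has an affine minorant, and $\prox_{\tau(f+\iota_C)}$ has nonempty values for $\tau<1/(L+\beta)$.

\begin{definition}[Fixed-coefficient methods]\label{d:method}
A \emph{fixed-coefficient method} receives $x_0$ and some $g_0\in\partial_Lg(x_0)$. It then makes finitely many calls of two kinds:
\begin{itemize}
\item a \emph{gradient call} at $z$ returns $\nabla H(z)$;
\item a \emph{proximal call} at $z$ with step size $\tau>0$ returns some $x\in\prox_{\tau(f+\iota_C)}(z)$ and some element of $\partial_Lg(x)$.
\end{itemize}
Each point $z$, and the final output $\widehat x$, is a real linear combination of the vectors received so far. The order of the calls, the step sizes, and the coefficients do not depend on the instance.

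For $M\ge0$, the method is \emph{$M$-safe} if every run on every instance satisfies
\[
F(\widehat x)\le F(x_0)+M\big(F(x_0)-\inf F\big).
\]
It is \emph{safe} if this holds with $M=0$. Its \emph{convex error} $\err$ is the supremum of
\[
\frac{F(\widehat x)-\min F}{\dist(x_0,\argmin F)^2}
\]
over all convex instances in which $x_0$ is not a solution.
\end{definition}

The coefficients may depend on $L,\rho,\beta$ and on the number of calls. Safety is required only of the output. For example, $N$ iterations of \eqref{eq:source}, with predetermined parameters that obey the rule in \cite[Algorithm~3.1]{PDSSLI}, form a safe fixed-coefficient method.

The next construction is the classical ``fooling function'' of numerical integration; see, e.g., \cite{TWW}.

\begin{lemma}[Growth hidden between nodes]\label{l:fool}
Let $T\subset\R$ be finite with $0\in T$, and let $a,b\ge0$ with $a+b>0$. There is a nonnegative, continuously differentiable, piecewise quadratic function $\psi$ such that $\psi=0$ on $(-\infty,0]$, $\psi'=0$ on $T$, $-b\le\psi''\le a$ almost everywhere, and
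\[
\psi(s)\ge\frac{ab}{2(a+b)}\cdot\frac{s^2}{|T\cap[0,s)|}\quad\text{for all }s>0.
\]
\end{lemma}
\begin{proof}
Between consecutive nonnegative nodes $t<t'$, put $\psi'(s)=\min\{a(s-t),b(t'-s)\}$. After the last node $t$, put $\psi'(s)=a(s-t)$. The nodes divide $[0,s]$ into $|T\cap[0,s)|$ intervals. On one of length $l$, the integral of $\psi'$ is at least the area $abl^2/(2(a+b))$ of the triangle with base $l$ and slopes $a$ and $-b$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

All sequences below are zero at negative indices. For an integer $m\ge1$ and vector sequences $a,b$, define
\[
Z_m:=\sum_{i=1}^m\frac1i,\qquad (Ka)_n:=\frac1{Z_m}\sum_{i=1}^m\frac{a_{n-i}}i,\qquad
[a,b]_n:=\langle a_n,(Kb)_n\rangle-\langle(Ka)_n,b_n\rangle.
\]
As an average of shifts, $K$ has norm at most $1$ on $\ell^2$. The following estimate is the one behind the logarithmic growth of triangular truncation \cite{KP}.

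\begin{lemma}[Near self-adjointness]\label{l:filter}
For all $N\in\N$,
\[
\Big|\sum_{n<N}[a,b]_n\Big|\le\frac9{Z_m}\Big(\sum_{n<N}\|a_n\|^2\Big)^{1/2}\Big(\sum_{n<N}\|b_n\|^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
We may assume that $a_n=b_n=0$ for $n\ge N$. The sum then equals $\langle a,(K-K^*)b\rangle$ in $\ell^2(\mathbb Z)$. By Parseval's identity,
\[
\|K-K^*\|=\frac2{Z_m}\sup_{0<t\le\pi}\Big|\sum_{i=1}^m\frac{\sin(it)}i\Big|.
\]
The terms with $i\le1/t$ contribute at most $1$. Sums of consecutive terms $\sin(it)$ are bounded by $1/\sin(t/2)$. By Abel summation, the remaining terms therefore contribute at most $t/\sin(t/2)\le\pi$. Finally, $2(1+\pi)<9$.
\end{proof}

We also need two known facts on convex problems.

\begin{lemma}[Convex rates]\label{l:convex}
Consider a convex instance with a solution $x^*$.
\begin{enumerate}[(i)]
\item\label{l:ppa} If $t>0$, $y_0=x_0$, and $y_{n+1}=\prox_{tF}(y_n)$, then $F(y_n)-F(x^*)\le\|x_0-x^*\|^2/(4tn)$ for $n\ge1$.
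\item\label{l:pg} If $0<\tau\le1/L$ and $x_{n+1}=\prox_{\tau(f+\iota_C)}(x_n-\tau\nabla H(x_n))$, then $\|x_n-x^*\|\le\|x_0-x^*\|$ and $F(x_n)-F(x^*)\le\|x_0-x^*\|^2/(2\tau n)$ for $n\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
See \cite[Theorem~4.1]{THG} and \cite[Theorems~10.21 and~10.23]{Beck}.
\end{proof}

\section{A lower bound for safe methods}\label{s:lower}

We run the method on a linear program and then add a second coordinate that makes long moves expensive. The first coordinate of the run is not affected by this change.

\begin{theorem}[Safety excludes acceleration]\label{t:lower}
Every $M$-safe fixed-coefficient method with at most $N_f\ge1$ proximal calls and at most $N_h$ gradient calls satisfies
\[
\err\ge\frac{c_0}{4(1+2M)},\qquad\text{where}\quad c_0:=\frac{L+2\beta}{2N_f}+\frac\kappa{N_h+1}.
\]
This remains true if $M$-safety is required only on semi-algebraic instances in $\R^2$ with $f\equiv0$ and $\nabla g$ Lipschitz continuous. When $\beta=0$, one may also restrict to $g\equiv0$.
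\end{theorem}
\begin{proof}
Put $R:=2(1+2M)/c_0$ and consider the convex instance
\begin{equation}\label{eq:LP}
C=(-\infty,R],\qquad f=g\equiv0,\qquad H(s)=-s,\qquad x_0=0.
\end{equation}
The run on \eqref{eq:LP} is unique. Let $\widehat s$ be its output. Let $S\subset(-\infty,R]$ consist of $0$ and the points returned by its proximal calls, and let $U$ consist of $0$ and the points of its gradient calls. Thus $|S|\le N_f+1$ and $|U|\le N_h+1$. It suffices to prove that $\widehat s\le R/2$, since then $\err\ge(R/2)/R^2=c_0/(4(1+2M))$. We may assume that $\widehat s>0$.

\emph{A planar instance.} Fix $\vartheta\in(0,1)$, and let $0=s_0<s_1<\cdots$ be the nonnegative elements of $S$. Define
\[
r(s_i):=\vartheta\sum_{j=1}^i(s_j-s_{j-1})^2,\qquad r(s):=0\quad\text{for negative }s\in S.
\]
The function $r$ is nondecreasing on $S$, and
\begin{equation}\label{eq:r}
|r(s)-r(s')|\le\vartheta(s-s')^2\quad\text{for all }s,s'\in S.
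\end{equation}
Let $\eta$ be given by Lemma~\ref{l:fool} with $(T,a,b)=(U,L,\rho)$. Let $\chi$ be given by the same lemma with $T=S$, $a=\beta$, and $b>0$ so large that $b/(\beta+b)\ge\vartheta$. When $\beta=0$, this gives $\chi\equiv0$. In $\R^2$, take the starting point $(0,0)$, the function $\widetilde f\equiv0$, and
\[
\widetilde C:=\{(s,y):s\in S,\ y^2\ge r(s)\},\quad
\widetilde H(s,y):=-s+\eta(s)+\tfrac L2y^2,\quad
\widetilde g(s,y):=-\chi(s)-\tfrac\beta2y^2.
\]
These data are semi-algebraic and satisfy the required curvature bounds. The objective
\[
\widetilde F(s,y)=-s+\eta(s)+\chi(s)+\tfrac{L+\beta}2y^2
\]
is coercive on $\widetilde C$. It vanishes at the starting point and is at least $-R$ on $\widetilde C$.

\emph{The two runs agree in the first coordinate.} Consider any run on the planar instance. We show by induction that the first coordinate of each vector in it equals the corresponding number in the run on \eqref{eq:LP}. This holds initially and is preserved by linear combinations. It is preserved by a gradient call because $\eta'=0$ on $U$.

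Now consider a proximal call at $(z,\zeta)$, which is a projection onto $\widetilde C$. The one-dimensional run returns $s':=\min\{z,R\}\in S$. For $s\in S$, the squared distance from $(z,\zeta)$ to the part of $\widetilde C$ with first coordinate $s$ is
\[
(z-s)^2+\Theta(r(s)),\qquad\text{where}\quad\Theta(t):=\max\{\sqrt t-|\zeta|,0\}^2.
\]
The function $\Theta$ is $1$-Lipschitz on $[0,+\infty)$. Moreover, $(z-s)^2\ge(z-s')^2+(s'-s)^2$ because $s\le R$. By \eqref{eq:r},
\[
(z-s)^2+\Theta(r(s))\ge(z-s')^2+\Theta(r(s'))+(1-\vartheta)(s-s')^2.
\]
Every projection therefore has first coordinate $s'$, whatever the value of $\zeta$. The accompanying gradient of $\widetilde g$ has first coordinate $-\chi'(s')=0$. This completes the induction.

\emph{The value at the output.} The planar output is a point $(\widehat s,\widehat y)$, and $M$-safety forces it to lie in $\widetilde C$. Hence $\widehat s\in S$, so that $|S\cap[0,\widehat s)|\le N_f$. The Cauchy--Schwarz inequality and Lemma~\ref{l:fool} give
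\[
\widehat y^{\,2}\ge r(\widehat s)\ge\frac{\vartheta\widehat s^{\,2}}{N_f},\qquad
\chi(\widehat s)\ge\frac{\vartheta\beta\widehat s^{\,2}}{2N_f},\qquad
\eta(\widehat s)\ge\frac{\kappa\widehat s^{\,2}}{N_h+1}.
\]
It follows that $\vartheta c_0\widehat s^{\,2}-\widehat s\le\widetilde F(\widehat s,\widehat y)\le MR$. Letting $\vartheta\to1$, we obtain $c_0\widehat s^{\,2}-\widehat s\le MR$. The positive root of $c_0s^2-s=MR$ is $R/2$, and so $\widehat s\le R/2$.
\end{proof}

\begin{remark}[Scope of the lower bound]\label{r:scope}
\begin{enumerate}[(i)]
\item Linearity was used only to ensure that the first coordinate evolves independently of the second. The theorem therefore also holds if the linear combinations are replaced by arbitrary fixed scalar functions applied to each coordinate.
\item Part of the bound applies to every deterministic method that sees only the vectors in Definition~\ref{d:method}, however adaptively it uses them. Indeed, the one-dimensional instance with $C=(-\infty,R]$, $f\equiv0$, $H(s)=-s+\eta(s)$, and $g=-\chi$ gives the same answers as \eqref{eq:LP}. If $\rho+\beta>0$, the proof goes through with $c_0$ replaced by $\beta/(2N_f+2)+\kappa/(N_h+1)$.
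\item The theorem does not extend to methods that evaluate $F$. Such a method can run FISTA and return the better of its last iterate and $x_0$.
\end{enumerate}
\end{remark}

\section{Proximal subgradient algorithm with harmonic extrapolation}\label{s:algo}

Each iteration of the following algorithm makes $q$ gradient calls along a predicted displacement $D_n$, followed by $p$ proximal calls.

\begin{algorithm}[Harmonic extrapolation]\label{a:main}
\leavevmode
\begin{description}
\item[$\triangleright$ Step 1.] Choose integers $p,q\ge1$, a number $\delta>0$, and $m$ with $Z_m\ge12Lp/\delta$. Set $n=0$ and
\[
\alpha=\frac L{L+\rho},\qquad\theta=1-\frac{1-\alpha}q,\qquad\tau=\frac1{L+\beta+6\delta}.
\]
\item[$\triangleright$ Step 2.] Put $D_n=(K\Delta)_n$ and $u_n^i=x_n+\frac{i-1+\alpha}qD_n$ for $i=1,\dots,q$. Compute
\begin{gather*}
a_n=\frac1q\sum_{i=1}^q\nabla H(u_n^i),\qquad b_n=a_n-\nabla H(u_n^q)+\frac{L\theta}2D_n,\\
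W_n=\nabla H(u_n^q)-L\theta D_n+(Kb)_n.
\end{gather*}
\item[$\triangleright$ Step 3.] Put $x_n^0=x_n$. For $j=1,\dots,p$, take $g_n^{j-1}\in\partial_Lg(x_n^{j-1})$ and compute
\[
Y_n^j=W_n+L(x_n^{j-1}-x_n)-(Ke^j)_n,\qquad
x_n^j\in\prox_{\tau(f+\iota_C)}\big(x_n^{j-1}-\tau Y_n^j+\tau g_n^{j-1}\big).
\]
\item[$\triangleright$ Step 4.] Put $x_{n+1}=x_n^p$, $\Delta_n=x_{n+1}-x_n$, and $e_n^j=\frac L2(x_n^{j-1}+x_n^j-x_n-x_{n+1})$ for $j=1,\dots,p$. Increase $n$ by one and return to Step~2.
\end{description}
\end{algorithm}

\begin{remark}[Structure of the algorithm]
Since $(Ka)_n$ involves only indices smaller than $n$, every step is explicit. Any prescribed number of iterations is thus a fixed-coefficient method. The terms $Kb$ and $Ke^j$ replace $b$ and $e^j$ by their past averages. In a steady motion, $Kb$ turns the last gradient into the quadrature mean $a_n$, while $Ke^j$ spreads the displacement evenly over the $p$ proximal steps. Equal spacing is the equality case of the Cauchy--Schwarz estimates in Theorem~\ref{t:lower}.
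\end{remark}

For the rest of this section, $(x_n)_{n\in\N}$ is generated by Algorithm~\ref{a:main} on an instance. We write
\[
d_n^j:=x_n^j-x_n^{j-1},\qquad\|d_n\|^2:=\sum_{j=1}^p\|d_n^j\|^2,\qquad J:=2m+1,\qquad\omega_n:=\sum_{i=n-J}^{n-1}\|d_i\|^2.
\]
Note that $\omega_0=0$. The letter $\Gamma$ denotes a constant that may change from line to line. Unless stated otherwise, it depends only on $L,\rho,\beta,p,q,\delta,m$. The Lipschitz continuity of $\nabla H$ gives $\|a_n-\nabla H(u_n^q)\|\le\frac L2\|D_n\|$, and hence
\begin{equation}\label{eq:b}
\|b_n\|\le L\|D_n\|.
\end{equation}
We also have $\|\Delta_n\|\le\sqrt p\,\|d_n\|$. Define
\[
r_n^j:=a_n-Y_n^j-\frac{d_n^j}\tau,\qquad\xi_n^j:=r_n^j-a_n+g_n^{j-1}.
\]
The minimality in Step~3 can then be written as
\begin{equation}\label{eq:prox}
f(x)\ge f(x_n^j)+\langle\xi_n^j,x-x_n^j\rangle-\frac1{2\tau}\|x-x_n^j\|^2\quad\text{for all }x\in C.
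\end{equation}
In particular, $\xi_n^j\in\partial_L(f+\iota_C)(x_n^j)$. Since $a_n-W_n=b_n-(Kb)_n+\frac{L\theta}2D_n$, it follows from \eqref{eq:b} that
\begin{equation}\label{eq:local}
\|r_n^j\|+\|x_n^j-x_n\|+\|u_n^i-x_n\|\le\Gamma\sqrt{\omega_{n+1}}\quad\text{for all }n,i,j.
\end{equation}

\begin{theorem}[Safety and subsequential convergence]\label{t:sub}
On every instance, the following hold.
\begin{enumerate}[(i)]
\item\label{t:desc} For all integers $0\le k\le N$,
\begin{equation}\label{eq:descent}
F(x_N)+\delta\sum_{n=k}^{N-1}\|d_n\|^2\le F(x_k)+\Gamma\omega_k.
\end{equation}
In particular, $F(x_N)+\delta\sum_{n<N}\|d_n\|^2\le F(x_0)$.
\item\label{t:clus} The sequence $(x_n)_{n\in\N}$ is bounded and $x_{n+1}-x_n\to0$. Each cluster point $\overline x$ is a lifted stationary point, and $F(x_n)\to F(\overline x)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:desc}: By \eqref{eq:H}, for all $x,y,u$,
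\[
H(y)-H(x)\le\langle\nabla H(u),y-x\rangle+\tfrac L2\|y-u\|^2+\tfrac\rho2\|x-u\|^2.
\]
Apply this to the $q$ consecutive pairs of the points
\[
x_n,\quad x_n+\tfrac1qD_n,\quad\dots,\quad x_n+\tfrac{q-1}qD_n,\quad x_{n+1},
\]
with $u=u_n^i$ for the $i$th pair. We have $u_n^q=x_n+\theta D_n$. Since $\rho\alpha=L(1-\alpha)$, we also have
\[
\frac{q\rho\alpha^2+(q-1)L(1-\alpha)^2}{2q^2}=\frac{L\theta(1-\theta)}2.
\]
Adding the $q$ inequalities therefore yields
\begin{align}
H(x_{n+1})-H(x_n)
&\le\langle a_n,D_n\rangle+\langle\nabla H(u_n^q),\Delta_n-D_n\rangle+\tfrac{L\theta(1-\theta)}2\|D_n\|^2+\tfrac L2\|\Delta_n-\theta D_n\|^2\notag\\
&=\langle\nabla H(u_n^q)-L\theta D_n,\Delta_n\rangle+\langle b_n,D_n\rangle+\tfrac L2\|\Delta_n\|^2\notag\\
&=\langle W_n,\Delta_n\rangle+\tfrac L2\|\Delta_n\|^2+[b,\Delta]_n.\label{eq:Hstep}
\end{align}

Next, \eqref{eq:prox} with $x=x_n^{j-1}$, together with \eqref{eq:g}, gives
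\[
(f-g)(x_n^j)-(f-g)(x_n^{j-1})\le-\langle Y_n^j,d_n^j\rangle-\big(\tfrac L2+3\delta\big)\|d_n^j\|^2.
\]
We sum this over $j$ and use the identities
\[
\sum_{j=1}^p\Big(\langle x_n^{j-1}-x_n,d_n^j\rangle+\tfrac12\|d_n^j\|^2\Big)=\tfrac12\|\Delta_n\|^2,\qquad
e_n^j=\frac L2\Big(\sum_{i<j}d_n^i-\sum_{i>j}d_n^i\Big).
\]
After adding \eqref{eq:Hstep}, we obtain
\begin{equation}\label{eq:onestep}
F(x_{n+1})-F(x_n)\le-3\delta\|d_n\|^2+[b,\Delta]_n+\frac L2\sum_{i<j}[d^j,d^i]_n.
\end{equation}

Put $X:=(\sum_{n=k}^{N-1}\|d_n\|^2)^{1/2}$. For a sequence $v$, let $v^+$ and $v^-$ be its restrictions to $k\le n<N$ and to $k-m\le n<k$, extended by zero. For $k\le n<N$,
\[
[v,w]_n=[v^+,w^+]_n+\langle v_n^+,(Kw^-)_n\rangle-\langle(Kv^-)_n,w_n^+\rangle,
\]
while $[v^+,w^+]_n=0$ for $n<k$. By \eqref{eq:b}, the $\ell^2$ norms satisfy
\[
\|\Delta^+\|\le\sqrt p\,X,\qquad\|b^+\|\le L\sqrt p\,(X+\sqrt{\omega_k}),\qquad
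\sum_{i<j}\|(d^i)^+\|\,\|(d^j)^+\|\le\frac p2X^2.
\]
The norms of $\Delta^-$, $b^-$, and $(d^j)^-$ are at most $\Gamma\sqrt{\omega_k}$. By Lemma~\ref{l:filter}, the bracket terms in \eqref{eq:onestep}, summed over $k\le n<N$, are thus at most
\[
\frac9{Z_m}\cdot\frac{5Lp}4X^2+\Gamma(X\sqrt{\omega_k}+\omega_k)\le2\delta X^2+\Gamma\omega_k,
\]
where we used the choice of $m$ and Young's inequality. This proves \eqref{eq:descent}.

\ref{t:clus}: By \ref{t:desc}, the iterates stay in the bounded initial level set and $\sum_n\|d_n\|^2<+\infty$. Hence $\Delta_n\to0$ and $\omega_n\to0$. Now \eqref{eq:descent} gives $\limsup_NF(x_N)\le\liminf_kF(x_k)$, so $(F(x_n))_{n\in\N}$ converges.

Let $x_{n+1}\to\overline x$ along a subsequence. Then $\overline x\in C$ and $x_n^{p-1}\to\overline x$. As $g$ is Lipschitz continuous near $\overline x$, we may assume that $g_n^{p-1}\to\overline g\in\partial_Lg(\overline x)$ along this subsequence; see \cite[Lemma~2.2]{PDSSLI}. By \eqref{eq:local}, $\xi_n^p\to\overline g-\nabla H(\overline x)$. Taking $j=p$ and $x=\overline x$ in \eqref{eq:prox} and using lower semicontinuity, we get $f(x_{n+1})\to f(\overline x)$ along the subsequence. Thus $F(\overline x)=\lim_nF(x_n)$ is finite. The robustness of the limiting subdifferential gives $\overline g-\nabla H(\overline x)\in\partial_L(f+\iota_C)(\overline x)$.
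\end{proof}

The function $F$ has the \emph{Kurdyka--{\L}ojasiewicz (KL) property} at $\overline x$ if
\begin{equation}\label{eq:KL}
\phi'(F(x)-F(\overline x))\dist(0,\partial_LF(x))\ge1
\end{equation}
for all $x$ near $\overline x$ with $0<F(x)-F(\overline x)<\varepsilon$. Here $\varepsilon>0$, and $\phi$ is continuous and concave on $[0,\varepsilon)$, vanishes at $0$, and has a continuous positive derivative on $(0,\varepsilon)$. If $F$ is constant on a compact set and has this property at each of its points, then one pair $(\varepsilon,\phi)$ works on a neighborhood of that set \cite[Lemma~6]{BST}.

\begin{theorem}[Full sequential convergence]\label{t:full}
Consider an instance in which $g$ is continuously differentiable near $C\cap\dom f$, with $\nabla g$ Lipschitz continuous on $C\cap\dom f$. Suppose that $F$ has the KL property at its stationary points. Then $\sum_n\|x_{n+1}-x_n\|<+\infty$, and $(x_n)_{n\in\N}$ converges to a stationary point.
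\end{theorem}
\begin{proof}
In this proof, $\Gamma$ may also depend on $g$. By Theorem~\ref{t:sub}, the cluster points form a compact set of stationary points, on which $F$ equals $\overline F:=\lim_nF(x_n)$. Let $\phi$ satisfy \eqref{eq:KL} near this set. The vector $\xi_n^p+\nabla H(x_{n+1})-\nabla g(x_{n+1})$ belongs to $\partial_LF(x_{n+1})$. Hence \eqref{eq:local} gives
\[
\dist(0,\partial_LF(x_n))\le\Gamma\sqrt{\omega_n}\quad\text{for }n\ge1.
\]

Put $\sigma_i:=\sum_{n\ge iJ}\|d_n\|^2$, so that $\omega_{iJ}=\sigma_{i-1}-\sigma_i$. We may assume that every $\sigma_i$ is positive, since otherwise the sequence is eventually constant. Letting $N\to+\infty$ in \eqref{eq:descent} gives
\[
\delta\sigma_{i-1}\le F(x_{iJ})-\overline F+\Gamma\omega_{iJ}.
\]
Let $i$ be large. If $F(x_{iJ})-\overline F\ge\delta\sigma_{i-1}/2$, then \eqref{eq:KL} implies $1\le\Gamma\phi'(\delta\sigma_{i-1}/2)\sqrt{\omega_{iJ}}$. By concavity,
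\[
\sqrt{\omega_{iJ}}\le\Gamma\phi'(\delta\sigma_{i-1}/2)(\sigma_{i-1}-\sigma_i)\le\Gamma\big(\phi(\delta\sigma_{i-1}/2)-\phi(\delta\sigma_i/2)\big).
\]
Otherwise $\sigma_{i-1}\le\Gamma\omega_{iJ}$, and so
\[
\sqrt{\omega_{iJ}}\le\Gamma\omega_{iJ}/\sqrt{\sigma_{i-1}}\le\Gamma(\sqrt{\sigma_{i-1}}-\sqrt{\sigma_i}).
\]
Both bounds are nonnegative and summable in $i$. Therefore $\sum_i\sqrt{\omega_{iJ}}<+\infty$, which implies $\sum_n\|\Delta_n\|<+\infty$.
\end{proof}

On convex instances, the algorithm stays close to the proximal point method with step size $1/c$, where
\begin{equation}\label{eq:c}
c:=\frac{L+2\beta+12\delta}{2p}+\frac\kappa q.
\end{equation}
To see this, we absorb the momentum into an auxiliary sequence, a device familiar from the analysis of the heavy-ball method \cite{GFJ}.

\begin{theorem}[Rate on convex instances]\label{t:rate}
On every convex instance with a solution $x^*$, and for all integers $1\le k<N$,
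\[
F(x_N)-F(x^*)\le\frac{c\,\|x_0-x^*\|^2}{4k}+\frac{\Gamma\,(F(x_0)-F(x^*))}{N-k}.
\]
\end{theorem}
\begin{proof}
The definitions give
\[
a_n-W_n=\big((I-K)(b-\tfrac{L\theta}2\Delta)\big)_n+\tfrac{L\theta}2\Delta_n,\qquad
e_n^j-L(x_n^{j-1}-x_n)=-\tfrac L2(\Delta_n-d_n^j).
\]
Since $L(1-\theta)/2=\kappa/q$, it follows that
\[
r_n^j=\big((I-K)(b-\tfrac{L\theta}2\Delta-e^j)\big)_n-\frac\kappa q\Delta_n-\Big(\frac1\tau-\frac L2\Big)d_n^j.
\]
Put $r_n:=\frac1p\sum_jr_n^j$ and $w:=b-\frac{L\theta}2\Delta-\frac1p\sum_je^j$. Averaging over $j$ gives $r_n=w_n-(Kw)_n-c\Delta_n$. Hence the sequence
\[
z_n:=x_n-\frac1{cZ_m}\sum_{i=1}^m\frac{w_{n-1}+\dots+w_{n-i}}i
\]
satisfies
\begin{equation}\label{eq:z}
z_0=x_0,\qquad z_{n+1}=z_n-\frac{r_n}c,\qquad\|z_{n+1}-x_{n+1}\|^2\le\Gamma\omega_{n+1}.
\end{equation}

We next show that $r_n$ is an approximate subgradient of $F$ at $x_{n+1}$. By the convexity of $H$ and \eqref{eq:H},
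\[
H(x)\ge H(x_n^j)+\langle\nabla H(u_n^i),x-x_n^j\rangle-\tfrac L2\|x_n^j-u_n^i\|^2.
\]
Average this over $i$, and add the subgradient inequality of the convex function $f+\iota_C$ for $\xi_n^j=r_n^j-a_n$. By \eqref{eq:local}, for all $x$,
\[
F(x)\ge F(x_n^j)+\langle r_n^j,x-x_n^j\rangle-\Gamma\omega_{n+1}.
\]
The inequality with index $p$, evaluated at $x=x_n^j$, shows that $F(x_n^j)\ge F(x_{n+1})-\Gamma\omega_{n+1}$. Averaging over $j$ and using \eqref{eq:local} again, we obtain
\begin{equation}\label{eq:approx}
F(x)\ge F(x_{n+1})+\langle r_n,x-x_{n+1}\rangle-\Gamma\omega_{n+1}\quad\text{for all }x.
\end{equation}

Let $y_0=x_0$, let $y_{n+1}=\prox_{F/c}(y_n)$ for $n<k$, and let $y_{n+1}=y_k$ for $n\ge k$. Put $v_n:=c(y_n-y_{n+1})$ and $E_n:=\|z_n-y_n\|^2$. By \eqref{eq:z} and Young's inequality,
\begin{align*}
E_{n+1}-E_n&=-\frac2c\langle r_n-v_n,z_{n+1}-y_{n+1}\rangle-\frac1{c^2}\|r_n-v_n\|^2\\
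&\le-\frac2c\langle r_n-v_n,x_{n+1}-y_{n+1}\rangle+\Gamma\omega_{n+1}.
\end{align*}
If $n<k$, then $v_n$ is a subgradient of $F$ at $y_{n+1}$. Together with \eqref{eq:approx} at $x=y_{n+1}$, this gives $E_{n+1}-E_n\le\Gamma\omega_{n+1}$. If $n\ge k$, then $v_n=0$, and \eqref{eq:approx} gives
\[
E_{n+1}-E_n\le\frac2c\big(F(y_k)-F(x_{n+1})\big)+\Gamma\omega_{n+1}.
\]
Moreover, $F(x_N)\le F(x_{n+1})+\Gamma\omega_{n+1}$ for $n<N$, by \eqref{eq:descent}. We sum over $n<N$ and use $E_0=0\le E_N$ to get
\[
(N-k)\big(F(x_N)-F(y_k)\big)\le\Gamma\sum_{n=1}^N\omega_n\le\Gamma\big(F(x_0)-F(x^*)\big).
\]
The last inequality follows from Theorem~\ref{t:sub}\ref{t:desc}. Lemma~\ref{l:convex}\ref{l:ppa} with $t=1/c$ now completes the proof.
\end{proof}

\section{Exact complexity and case studies}\label{s:exact}

Let $\mathcal E(N_f,N_h)$ be the infimum of $\err$ over all safe fixed-coefficient methods with at most $N_f$ proximal calls and at most $N_h$ gradient calls.

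\begin{theorem}[Asymptotically exact complexity]\label{t:exact}
Fix $L>0$, $\rho\in[0,L]$, and $\beta\ge0$. Let $N_f,N_h\to+\infty$, and suppose that $N_h/N_f$ is bounded away from zero if $\rho=0$. Then
\[
\mathcal E(N_f,N_h)=(1+o(1))\left(\frac{L+2\beta}{8N_f}+\frac{L\rho}{8(L+\rho)N_h}\right).
\]
\end{theorem}
\begin{proof}
Put $B:=L/2+\beta$ and $\Phi:=B/N_f+\kappa/N_h$. We must show that $4\mathcal E/\Phi\to1$. The lower estimate follows from Theorem~\ref{t:lower}.

For the upper estimate, it suffices to consider a sequence of budgets along which $N_h/N_f\to t_*\in[0,+\infty]$. Fix $\varepsilon\in(0,1)$. For positive integers $p,q$ and $t=q/p$,
\[
\frac{B/p+\kappa/q}{\Phi\min\{N_f/p,N_h/q\}}=\frac{(B+\kappa/t)\max\{1,tN_f/N_h\}}{B+\kappa N_f/N_h}.
\]
We can choose $p,q$ so that the limit of this expression is at most $1+\varepsilon$. Indeed, if $0<t_*<+\infty$, take $t$ close to $t_*$. If $t_*=+\infty$, the limit is $1+\kappa/(Bt)$, and we take $t$ large. If $t_*=0$, then $\kappa>0$ by assumption, the limit is $1+Bt/\kappa$, and we take $t$ small. Next choose $\delta=\varepsilon B/6$, and fix $m$ and $\tau$ as in Algorithm~\ref{a:main}. By \eqref{eq:c}, $c\le(1+\varepsilon)(B/p+\kappa/q)$.

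Set
\[
n_0:=\big\lfloor\sqrt{\min\{N_f,N_h\}}\big\rfloor,\qquad
N:=\Big\lfloor\min\Big\{\frac{N_f-n_0}p,\frac{N_h-n_0}q\Big\}\Big\rfloor.
\]
Perform $n_0$ iterations of \eqref{eq:source} with $\lambda_n=\mu_n=0$ and $\tau_n=\tau$. Starting from the resulting point, perform $N$ iterations of Algorithm~\ref{a:main}. This fixed-coefficient method respects both budgets. The first phase does not increase $F$, by \eqref{eq:H} and \eqref{eq:g}. The method is therefore safe by Theorem~\ref{t:sub}\ref{t:desc}.

Lemma~\ref{l:convex}\ref{l:pg} and Theorem~\ref{t:rate}, with $k=\lfloor(1-\varepsilon)N\rfloor$, give
\[
\mathcal E\le\frac c{4k}+\frac\Gamma{2\tau n_0(N-k)}=\frac{c+o(1)}{4(1-\varepsilon)N}.
\]
As $N\sim\min\{N_f/p,N_h/q\}$, we conclude that $\limsup4\mathcal E/\Phi\le(1+\varepsilon)^2/(1-\varepsilon)$. Now let $\varepsilon\to0$.
\end{proof}

\subsection{The algorithm with two extrapolation points}

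With $L=\ell\|A\|^2$, where $\ell$ is the Lipschitz modulus of $\nabla h$, the parameter rule of \cite{PDSSLI} implies
\[
0\le\mu_n\le\overline\mu\tau_n\quad\text{and}\quad1/\tau_n\ge L+\beta+2\overline\mu
\]
for some $\overline\mu\ge0$. Run \eqref{eq:source} on \eqref{eq:LP} with $R=2N/(L+\beta)$. The steps $t_n=x_n-x_{n-1}$ satisfy $0\le t_{n+1}\le\tau_n(1+\overline\mu t_n)$. By induction, $t_n\le1/(L+\beta)$. Hence $x_N\le R/2$ and
\[
\err\ge\frac{L+\beta}{4N}
\]
for every admissible choice of parameters, including the restarted FISTA-type choice. For $\beta=0$, the right-hand side is the exact worst-case error of the proximal gradient method with step size $1/L$ \cite{TV}. Under this rule, extrapolation therefore brings no worst-case gain on convex problems.

With the same numbers of calls, Theorem~\ref{t:exact} gives the optimum
\[
\mathcal E(N,N)\sim\frac{L/2+\kappa+\beta}{4N}.
\]
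On the full problem class of \cite{PDSSLI}, where $\kappa=L/4$, the constant $L+\beta$ can thus be lowered to $\frac34L+\beta$. No safe fixed-coefficient method lowers it further asymptotically.

\subsection{Three classes of loss functions}

The compressed sensing models in \cite{PDSSLI} have $\beta=0$. Their least squares loss has $\rho=0$. Their Lorentzian loss allows $\rho=L/8$, because the second derivative of $\log(1+t^2)$ ranges over $[-\frac14,2]$. Table~\ref{tab} lists the resulting constants. In each row, safety is required on the whole class with the given curvature bounds, and not only for the named loss.

\begin{table}[h]
\centering
\caption{Asymptotically optimal convex error of safe fixed-coefficient methods for $\beta=0$}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
\hline
Curvature class & Leading term of $\mathcal E(N_f,N_h)$ & Gain over $L/(4N)$ for $N_f=N_h=N$\\
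\hline
$\rho=L$ (any smooth loss) & $L/(8N_f)+L/(16N_h)$ & $4/3$\\
$\rho=L/8$ (contains Lorentzian) & $L/(8N_f)+L/(72N_h)$ & $9/5$\\
$\rho=0$ (contains least squares) & $L/(8N_f)$ & $2$\\
\hline
\end{tabular}
\end{table}

The two kinds of calls play different roles. For a convex loss, the number of gradients can be any fixed positive fraction of the number of proximal steps without changing the leading term. In contrast, no number of gradients removes the term $L/(8N_f)$. In that case the example in Theorem~\ref{t:lower} has a convex quadratic objective, so this term is due entirely to the nonconvex feasible set.

\section{Conclusion}\label{s:concl}

A fixed-coefficient method whose output is never worse than its starting point on \eqref{eq:P} cannot have an accelerated rate on convex problems. We have found its best possible error asymptotically, as the sum of a term for the proximal steps and a term for the gradients. Harmonic extrapolation, preceded by a short phase without extrapolation, attains this error. It also retains the boundedness and convergence properties that \cite{PDSSLI} establishes for \eqref{eq:source}.

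The lower bound holds for every budget, whereas the matching upper bound is only asymptotic. The memory of Algorithm~\ref{a:main} is exponential in $Lp/\delta$, and we make no claim about its practical efficiency. The size of the $o(1)$ term in Theorem~\ref{t:exact} remains open.

\end{document}
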